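# A short proof of strong consistency of the lag-k kernel estimator of a bounded transition density for the second-order diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem that contains the strong consistency theorem of Li and Wang (2024) for the transition density of a second-order diffusion process. Our estimator uses $n$ pairs of observations taken $k$ sampling intervals $\Delta$ apart, with bandwidth $h$. We assume a stationary ergodic diffusion, uniformly bounded and equicontinuous transition densities over the time $k\Delta$, a Lipschitz probability kernel with $|u|K(u)\to0$, and $h\to0$, $\Delta/h^4\to0$, $k=O(\sqrt n)$. The proof conditions on the past and needs no mixing condition or almost sure modulus of continuity. The theorem of Li and Wang is the case $k=1$. We also show that this case is vacuous, because its hypotheses are incompatible, and that two natural reinterpretations of it are false. When $k\Delta\to t>0$, our theorem applies, for example, to the Ornstein–Uhlenbeck process.

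**Keywords:** kernel estimator; transition density; strong consistency; second-order diffusion process; martingale; ergodic theorem

**Mathematics Subject Classification:** 62G05, 62G20

## 1. Introduction

A second-order diffusion process is a solution of

$$\begin{cases} dY_t=X_t\,dt,\\ dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\end{cases}\tag{1.1}$$

with $B$ a standard Brownian motion. Only $Y$ is observed, on a grid of mesh $\Delta$. Inference about $X$ therefore relies on the local averages

$$\tilde X_{i\Delta}=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta}=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}X_s\,ds.$$

Nicolau [1] built kernel estimators of the coefficients from these averages, and Yang et al. [2] studied their strong consistency. Li et al. [3] proposed a kernel estimator of the transition density based on consecutive averages. Its strong consistency is the main theorem of Li and Wang [4], whose argument is the only earlier one we know. It compares the estimator with an auxiliary estimator built from the unobserved values $X_{i\Delta}$. It relies on $\rho$-mixing, a moment inequality for mixing sequences, an almost sure modulus of continuity, and two consistency results from [2].

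We work directly with the observed summands and condition each one on the past. The bound on the transition density then controls both its conditional mean and its conditional variance. An elementary exponential inequality handles the fluctuations, and the ergodic theorem keeps the denominator away from zero.

These devices have precedents. Yakowitz [5] treated kernel estimation for Markov sequences without mixing assumptions. Centering kernel sums at their conditional means appears in Wu and Mielniczuk [6] and, for ergodic data, in Laïb and Louani [7]. Our exponential inequality combines the usual martingale Bernstein argument (see Freedman [8]) with Hoeffding's splitting into residue classes [9].

We allow the paired observations to be $k$ steps apart, as Marie and Sacko [10] do for independent copies of a directly observed diffusion. The theorem of [4] is the case $k=1$. The extension matters because a one-step transition density cannot stay bounded as $\Delta\to0$. Thus the theorem of [4] is true only vacuously, whereas ours also covers $k\Delta\to t>0$, where its hypotheses can be met.

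Section 2 lists the assumptions and Section 3 states the results. Section 4 contains the lemmas and proofs. Section 5 gives an example, which is not needed for the main proof, and Section 6 concludes.

## 2. Assumptions

Let $D=(l,r)$ be the state space. The mesh $\Delta$, the bandwidth $h$ and the integer lag $k\ge1$ depend on $n$. For $x,y\in D$, write $K_h(u)=K(u/h)/h$ and

$$a_i=K_h(x-\tilde X_{i\Delta}),\qquad b_i=K_h(y-\tilde X_{(i+k)\Delta}),\qquad \hat p_k(y|x)=\frac{\sum_{i=1}^n a_ib_i}{\sum_{i=1}^n a_i},$$

with $0/0=0$. The estimator of [3, 4] is $\hat p_1$.

**Assumption 1.** *The coefficients $\mu,\sigma$ are locally Lipschitz on $D$, and $\sigma^2>0$. The scale density $S(x)=\exp\{-\int_{x_0}^x2\mu(u)\sigma^{-2}(u)\,du\}$ is nonintegrable at both ends of $D$. The speed density $1/(\sigma^2S)$ is integrable, and its normalization $\pi$ is the density of $X_0$.*

**Remark 2.1.** It is classical that $X$ is then a stationary ergodic Markov process with continuous paths in $D$; see [11, Section 2]. The density $\pi$ is positive and continuous.

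**Assumption 2.** *The process $X$ has a transition density $p_n(y|x)$ over the time $k\Delta$. The functions $p_n$ are bounded by a common constant $M$ and are equicontinuous at each point of $D\times D$.*

**Assumption 3.** *$K$ is a bounded Lipschitz probability density, and $|u|K(u)\to0$ as $|u|\to\infty$.*

**Assumption 4.** *$h\to0$ and $\Delta/h^4\to0$ as $n\to\infty$.*

**Remark 2.2.** For $k=1$, these conditions follow from those of [4]. Assumptions 1–3 there give our Assumption 1. The kernel there is a probability density, so Assumption 6 and the bound $|K'|\le C$ in Assumption 7 give our Assumption 3. Assumption 8 gives our Assumption 4. Finally, the target $p(y|x)$ in [4] is one bounded continuous function, by Assumption 5(iii). It is the one-step transition density, since the proof of Eq (4.3) there uses $p(u,v)$ as the density of $(X_{i\Delta},X_{(i+1)\Delta})$. This gives our Assumption 2 with $p_n=p$.

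## 3. Main results

**Theorem 3.1.** *Let Assumptions 1–4 hold. Suppose that $k=O(\sqrt n)$ or, more generally, that*

$$\frac{nh^2}{k\log n}\to\infty.\tag{3.1}$$

*Then, for all $x,y\in D$,*

$$\hat p_k(y|x)-p_n(y|x)=o_{a.s.}(1).$$

Taking $k=1$ and using Remark 2.2 gives Theorem 3.1 of [4].

**Corollary 3.1.** *Let Assumptions 1–8 of [4] hold, with $p$ the one-step transition density, and let $\Delta\log(1/\Delta)/(nh^5)=O(n^{-\tau})$ for some $\tau>0$. Then $\hat p_1(y|x)-p(y|x)=o_{a.s.}(1)$ for all $x,y\in D$.*

**Remark 3.1.** We do not use the condition involving $\tau$, the mixing condition (Assumption 4 of [4]), or the moment condition on $K'$. Nor do we use derivatives of the densities, or the symmetry and moments of $K$.

**Remark 3.2.** No process satisfies the hypotheses of Corollary 3.1. Assumption 5(ii) of [4] bounds the density of $(X_0,X_\Delta)$ by a constant independent of $n$, and by Lemma 4.1 below this contradicts $\Delta\to0$. That observation alone proves the corollary, even if $p$ is allowed to depend on $n$.

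The proof of Theorem 3.1 does not argue from this contradiction. For $k=1$ it needs Lemma 4.1 only to obtain the long-span condition $n\Delta\to\infty$, which [4] does not state. Condition (3.1) then follows, since $nh^2\ge n\sqrt\Delta\ge\sqrt n$ for large $n$.

## 4. Lemmas and proofs

Our statements concern only the law of $X$, so we extend $X$ to a stationary process indexed by $\mathbb R$. Put $\mathcal F_t=\sigma(X_s:s\le t)$ and $E_j=E[\,\cdot\mid\mathcal F_{j\Delta}]$. Constants $C$ are nonrandom and independent of $n$ and of time indices. We take $n$ large enough that $h,\Delta\le1$.

### 4.1. Lemmas

**Lemma 4.1.** *Let Assumption 1 hold, and let $J\subset D$ be a compact interval of positive length. If the densities of $(X_0,X_{k\Delta})$ are bounded on $J\times D$ uniformly in $n$, then $\liminf_n k\Delta>0$.*

**Lemma 4.2.** *Let $W_1,\dots,W_n$ be adapted to a filtration $(\mathcal G_i)_{i\in\mathbb Z}$, and let $d\ge1$ be an integer. Suppose that $0\le W_i\le L$ and $E[W_i|\mathcal G_{i-d}]\le A$ for constants $A,L>0$. Put $Z_i=W_i-E[W_i|\mathcal G_{i-d}]$. Then, for $0<\varepsilon\le2A$,*

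$$P\Big(\Big|\frac1n\sum_{i=1}^nZ_i\Big|>\varepsilon\Big)\le2\exp\Big(-\frac{n\varepsilon^2}{4ALd}\Big).$$

**Lemma 4.3.** *Let Assumptions 1, 3 and 4 hold, and fix $z\in D$. There are constants $\varepsilon_n\to0$ such that, for every $j$,*

$$E_{j-1}\big|K_h(z-\tilde X_{j\Delta})-K_h(z-X_{j\Delta})\big|\le\varepsilon_n\quad a.s.$$

### 4.2. Proofs

**The proof of Lemma 4.1.** The density bound gives $P(X_0\in J,\ |X_{k\Delta}-X_0|\le\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$. If $k\Delta\to0$ along a subsequence, path continuity makes the left side tend to $P(X_0\in J)>0$. This is impossible for small $\varepsilon$. ∎

**The proof of Lemma 4.2.** We have $|Z_i|\le L$ and $E[Z_i^2|\mathcal G_{i-d}]\le AL$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$E[e^{\theta Z_i}|\mathcal G_{i-d}]\le e^{\theta^2AL}\qquad(|\theta|\le1/L).$$

Let $T_j$ be the sum of the $n_j$ terms $Z_i$ with $i\equiv j\pmod d$. Successive conditioning gives $Ee^{\theta T_j}\le e^{\theta^2ALn_j}$. By Hölder's inequality,

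$$E\exp\Big(\frac\theta d\sum_{i=1}^nZ_i\Big)\le\prod_{j=1}^d\big(Ee^{\theta T_j}\big)^{1/d}\le e^{\theta^2ALn/d}.$$

Apply Markov's inequality with $\theta=\pm\varepsilon/(2AL)$. ∎

**The proof of Lemma 4.3.** Choose $\eta>0$ with $[z-2\eta,z+2\eta]\subset D$, and $\psi\in C_c^2(D)$ with $\psi(u)=u$ on that interval. Let $\omega$ be the oscillation of $\psi(X)$ over the time interval $[(j-1)\Delta,j\Delta]$. By Itô's formula, $\psi(X)$ has bounded drift and diffusion coefficients. Doob's $L^2$ inequality therefore gives $E_{j-1}\omega\le C\sqrt\Delta$. We claim that

$$\big|K_h(z-\tilde X_{j\Delta})-K_h(z-X_{j\Delta})\big|\le\frac{C\omega}{h^2}+\sup_{|u|\ge\eta}K_h(u).\tag{4.1}$$

Consider the path of $X$ over this time interval.

- If $\omega\ge\eta$, the claim follows from $0\le K_h\le C/h$.
- If the path avoids $[z-\eta,z+\eta]$, it stays on one side of that interval, and so does its average. Both kernel values are then at most the supremum in (4.1).
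- Otherwise the path meets $[z-\eta,z+\eta]$ and $\omega<\eta$, so it cannot reach $z\pm2\eta$. Hence $\psi(X)=X$ throughout and $|\tilde X_{j\Delta}-X_{j\Delta}|\le\omega$. Now use that $K_h$ has Lipschitz constant $C/h^2$.

Thus we may take $\varepsilon_n=C\sqrt\Delta/h^2+\eta^{-1}\sup_{|v|\ge\eta/h}|v|K(v)$, which tends to zero. ∎

**The proof of Theorem 3.1.** Lemma 4.1, applied to the joint densities $\pi(u)p_n(v|u)$, gives $k\Delta\ge c>0$ for large $n$. Eventually $nh^2/k\ge n\sqrt\Delta/k\ge\sqrt c\,nk^{-3/2}$, so $k=O(\sqrt n)$ implies (3.1). In turn, (3.1) gives $k/n\to0$ and $n\Delta\ge cn/k\to\infty$.

Write $p=p_n(y|x)$. It suffices to prove that, almost surely,

$$\frac1n\sum_{i=1}^na_i(b_i-p)\to0\qquad\text{and}\qquad\liminf_n\frac1n\sum_{i=1}^na_i>0.\tag{4.2}$$

*Step 1: Conditional means.* Extend $p_n$ by zero outside $D\times D$, and put

$$U_i=X_{(i-k)\Delta},\qquad g_z(u)=\int K_h(z-v)\,p_n(v|u)\,dv\in[0,M].$$

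In this step, $o(1)$ denotes a term bounded by a nonrandom null sequence independent of $i$. Since $k\ge1$, Lemma 4.3 and the Markov property give

$$E_{i-k}\,a_i=g_x(U_i)+o(1),\qquad E_i\,b_i=g_y(X_{i\Delta})+o(1).\tag{4.3}$$

As $a_i$ is nonnegative and $\mathcal F_{i\Delta}$-measurable, both $E_{i-k}\,a_i$ and $E_{i-k}[a_ib_i]$ are at most $(M+1)^2$ for large $n$. Conditioning first on $\mathcal F_{i\Delta}$, and then applying Lemma 4.3 to $a_i$, we get

$$\begin{aligned}E_{i-k}[a_i(b_i-p)]&=E_{i-k}\big[a_i\,(g_y(X_{i\Delta})-p)\big]+o(1)\\&=\int K_h(x-v)\,(g_y(v)-p)\,p_n(v|U_i)\,dv+o(1)=o(1).\end{aligned}\tag{4.4}$$

Indeed, the absolute value of the last integral is at most

$$M\iint K(s)K(t)\,\big|p_n(y-ht\,|\,x-hs)-p_n(y|x)\big|\,ds\,dt,$$

which tends to zero by equicontinuity and dominated convergence.

*Step 2: Fluctuations.* Apply Lemma 4.2 to $W_i=a_i$ and to $W_i=a_ib_i$, with

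$$\mathcal G_i=\mathcal F_{(i+k)\Delta},\qquad d=2k,\qquad L=C/h^2,\qquad A=(M+1)^2.$$

By (3.1), the resulting bounds are summable in $n$. The Borel–Cantelli lemma gives $n^{-1}\sum_i(W_i-E_{i-k}W_i)\to0$ a.s. in both cases. With (4.4), this proves the first half of (4.2). With (4.3), it gives

$$\frac1n\sum_{i=1}^na_i=\frac1n\sum_{i=1}^ng_x(U_i)+o_{a.s.}(1).\tag{4.5}$$

*Step 3: The denominator.* Stationarity gives $\pi(x)=\int p_n(x|u)\pi(u)\,du$. This holds at every $x\in D$, because both sides are continuous. Choose a compact interval $J\subset D$ with $M\,P(X_0\notin J)\le\pi(x)/2$. Then $p_n(x|u_n)\ge\pi(x)/2$ for some $u_n\in J$.

Equicontinuity is uniform on compact sets. So there is $\eta>0$, independent of $n$, such that $p_n(v|u)\ge\pi(x)/4$ whenever $|u-u_n|<\eta$ and $|v-x|<\eta$. Fix a finite cover of $J$ by nonempty open intervals $I\subset D$ of length at most $\eta$. For large $n$, we have $g_x\ge\pi(x)/8$ on any of these intervals that contains $u_n$. By (4.5), it remains to show that the $U_i$ visit each $I$ with positive lower frequency.

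Let $H_t=\{X_s\in I\text{ for all }s\in[t,t+\delta]\}$. By path continuity, we can fix $\delta>0$ with $P(H_0)>0$. If $\Delta\le\delta$ and $(j-1)\Delta\le t\le j\Delta$, then $H_t$ implies $X_{j\Delta}\in I$. Hence

$$\frac1n\sum_{i=1}^n\mathbf 1_{\{U_i\in I\}}\ge\frac1{n\Delta}\int_0^{(n-k)\Delta}\mathbf 1_{H_t}\,dt\longrightarrow P(H_0)>0\quad a.s.,$$

by Birkhoff's ergodic theorem, since $n\Delta\to\infty$ and $k/n\to0$. This proves (4.2). ∎

## 5. An example

We now show that Theorem 3.1 is not vacuous. We also show that the case $k=1$ cannot be rescued by letting the density bound depend on $n$, or by taking a fixed-time transition density as the target.

Let $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim N(0,1)$. Its transition density $q_t(\cdot|x)$ over a time $t$ is that of $N(xe^{-t},1-e^{-2t})$. Take the standard Gaussian kernel, $\Delta=n^{-1/2}$ and $h=n^{-1/10}$. Since $E(X_t-X_s)^2\le2|t-s|$, Jensen's inequality gives

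$$E(\tilde X_{i\Delta}-X_{i\Delta})^2\le2\Delta,\qquad E(\tilde X_{(i+1)\Delta}-\tilde X_{i\Delta})^2\le2\Delta.\tag{5.1}$$

Assumptions 1–4, 6 and 8 of [4] and its rate condition hold by inspection, and each fixed $q_t$ satisfies its Assumption 5. Its Assumption 7 requires $E|K'(\xi)|^m=O(h)$ for $\xi$ between $(x-X_{i\Delta})/h$ and $(x-\tilde X_{i\Delta})/h$. This holds too. On the event $|\tilde X_{i\Delta}-X_{i\Delta}|\le h$ we have $|K'(\xi)|\le Ce^{-(x-X_{i\Delta})^2/(8h^2)}$, and the complementary event has probability at most $2\Delta/h^2=o(h)$.

**Proposition 5.1.** *In this example:*

*(i) If $t>0$ and $k=\lceil t/\Delta\rceil$, then $\hat p_k(y|x)\to q_t(y|x)$ a.s. for all $x,y$.*

*(ii) $\hat p_1(0|0)-q_\Delta(0|0)\to-\infty$.*

*(iii) If $x\ne y$, then $\hat p_1(y|x)\to0$ in probability, although $q_t(y|x)>0$ for every $t>0$.*

**The proof of Proposition 5.1.** (i) Here $k=O(\sqrt n)$ and $k\Delta\to t$. The densities $q_s$, $t\le s\le t+1$, and their gradients are uniformly bounded. So Theorem 3.1 applies, and $q_{k\Delta}(y|x)\to q_t(y|x)$.

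(ii) We have $\hat p_1(0|0)\le K(0)/h=K(0)n^{1/10}$, whereas $q_\Delta(0|0)\ge K(0)/\sqrt{2\Delta}=K(0)n^{1/4}/\sqrt2$.

(iii) Put $\eta=|x-y|/3$. If $|\tilde X_{(i+1)\Delta}-\tilde X_{i\Delta}|\le\eta$, then $|x-\tilde X_{i\Delta}|\ge\eta$ or $|y-\tilde X_{(i+1)\Delta}|\ge\eta$. By (5.1) and $K\le1$,

$$E[a_ib_i]\le h^{-2}\big(2\Delta/\eta^2+K(\eta/h)\big)\to0.$$

Thus $n^{-1}\sum_i a_ib_i\to0$ in probability. The average $n^{-1}\sum_i a_i$ does not involve $k$, so it has a positive lower limit a.s., by (4.2) with the lag of part (i). ∎

## 6. Conclusions

Under Assumptions 1–4 and (3.1), strong consistency of the lag-$k$ estimator follows from a conditional mean computation, one exponential inequality and the ergodic theorem. The result contains the theorem of [4] and dispenses with several of its hypotheses. That theorem is nevertheless vacuous, and the one-step estimator is inconsistent in the example of Section 5. A bounded transition density requires the time lag $k\Delta$ to stay away from zero. We do not claim that (3.1) is the weakest possible bandwidth condition in that regime.

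## References

1. J. Nicolau, Nonparametric estimation of second-order stochastic differential equations, *Economet. Theor.*, **23** (2007), 880–898.
2. S. C. Yang, S. Zhang, G. D. Xing, X. Yang, Strong consistency of nonparametric kernel estimators for integrated diffusion process, *Commun. Stat.-Theor. M.*, **53** (2024), 2792–2815.
3. Y. Li, Y. Y. Wang, M. T. Tang, Non parametric estimation of transition density for second-order diffusion processes, *Commun. Stat.-Theor. M.*, 2023. https://doi.org/10.1080/03610926.2023.2234521
4. Y. Li, Y. Y. Wang, Strong consistency of the nonparametric kernel estimator of the transition density for the second-order diffusion process, *AIMS Math.*, **9** (2024), 19015–19030.
5. S. Yakowitz, Nonparametric density and regression estimation for Markov sequences without mixing assumptions, *J. Multivariate Anal.*, **30** (1989), 124–136.
6. W. B. Wu, J. Mielniczuk, Kernel density estimation for linear processes, *Ann. Stat.*, **30** (2002), 1441–1459.
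7. N. Laïb, D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties, *J. Multivariate Anal.*, **101** (2010), 2266–2281.
8. D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.*, **3** (1975), 100–118.
9. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Am. Stat. Assoc.*, **58** (1963), 13–30.
10. N. Marie, O. Sacko, Nadaraya-Watson type estimator of the transition density function for diffusion processes, arXiv:2502.14498, 2025.
11. V. Genon-Catalot, T. Jeantheau, C. Larédo, Stochastic volatility models as hidden Markov models and statistical applications, *Bernoulli*, **6** (2000), 1051–1079.
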